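\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{mechanism}{Mechanism}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\dep}{\operatorname{dep}}

\title{The Critical Branching Factor For Sybil-proof Queries\\
With Unit Relay Costs And $k\ge 3$ Connected Colluders Is $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path rewards in a query incentive network cannot be positive, Sybil-proof and collusion-proof at once when relaying is free and agents know the winning path. We study this conflict in the branching process model. Offspring numbers are bounded with mean $b$, each agent holds the answer with probability $1/n$, and delivery costs each agent on the path one unit. Agents act once, on local information, and the owner observes only the paths to reported answers. A mechanism is $k$-resilient if no connected coalition of at most $k$ agents can raise its expected total utility by withholding, merging, or creating fake identities. For every $k\ge3$ we prove a threshold at $b=k$ for mechanisms that cover the agents' costs. If $b>k$, then for any $\eta>0$ there is a randomized $k$-resilient mechanism that queries $O(n)$ agents in expectation, succeeds with constant probability, and never pays more than $(1+\eta)\frac{b-1}{b-2}\log_b n$. For these query and success guarantees, the constant $\frac{b-1}{b-2}$ is optimal even against single agents. If $1<b<k$, every $k$-resilient mechanism with constant success probability has a worst-case budget and an expected number of queried agents whose product is $\Omega(n^{3/2})$. The case $b=k$ is left open.
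\end{abstract}

\section{Introduction}
\label{sec:intro}

A familiar piece of commercial advice is to ``cut out the middleman.'' A task owner who searches a social network for a rare answer cannot follow it. Her question reaches an expert only through a long chain of acquaintances, and all of them must be paid. The participants, however, can change the chain that she sees.

They can lengthen it. In a \emph{Sybil attack}, one agent poses as several consecutive relays and collects several fees. The usual defense is to make long paths less rewarding.

They can also shorten it. In a \emph{collusion}, neighboring agents pose as fewer relays than they are. This becomes attractive precisely when long paths are less rewarding.

Zhang and Tang \cite{ZT23}, following \cite{Nath12,ZZZ20}, show that no positive path rewards prevent both attacks, and three colluders already suffice for the contradiction. They therefore relax the two requirements. Their theorem concerns a given winning path and agents who relay for free. It leaves open what an owner can do in the original model of Kleinberg and Raghavan \cite{KR05}, where the network is a random tree, relays do not know where the answer is, and delivery takes effort. Can she find a rare answer cheaply there, with no profitable attack of either kind?

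We show that the answer depends on how the branching factor $b$ compares with the size $k$ of a coalition. Our model has bounded offspring numbers, answers of rarity $n$, and unit delivery costs. The owner has a fixed number of neighbors, observes only the paths to reported answers, and pays only the selected path, at least one unit per identity. Coalitions are connected and act once, knowing only their members' positions and types. They may share money, merge, withhold, and create any number of identities. For every $k\ge3$ we prove the following.

\begin{itemize}
\item \textbf{If $b>k$, both attacks can be prevented exactly.} Our Secret Horizon Mechanism queries $O(n)$ agents in expectation and succeeds with constant probability. It pays at most $(1+\eta)\frac{b-1}{b-2}\log_b n$, for any fixed $\eta>0$ (Theorem~\ref{thm:shm}). Resisting single agents already requires the leading constant $\frac{b-1}{b-2}$ (Theorem~\ref{thm:budget}), so resisting coalitions adds nothing to it.
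\item \textbf{If $1<b<k$, no mechanism in the model is efficient.} Constant success probability forces the worst-case budget times the expected number of queried agents to be $\Omega(n^{3/2})$ (Theorem~\ref{thm:below}). With $O(n)$ queries, the budget thus jumps from $\Theta(\log n)$ to at least order $\sqrt n$.
\end{itemize}

A heuristic explains the location of the threshold. Suppose that $b>2$, that each relay is paid a fee $f$, and that the query has a depth limit. Each additional identity on a path divides the number of agents reached below it by about $b$. So $m$ consecutive relays who show $t$ identities earn an amount roughly proportional to $b^{-t}(tf-m)$. One agent does not split into two, and $k$ agents do not shrink to $k-1$, when
\[
\frac{b-1}{b-2}\;\le\; f\;\le\;\frac{k(b-1)}{(k-1)b-k}.
\]
This interval is nonempty exactly when $b\ge k$. The two attacks no longer mirror each other, because a fake relay incurs no cost while a hidden relay still does.

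Two things are missing from this calculation. The lower bound must cover arbitrary selection and payment rules. The mechanism must also handle coalitions that already hold an answer, since they would like to overtake rival answers or suppress them. We deal with the first problem by averaging over levels of the tree. We deal with the second by a secret random depth limit and a rule that reassigns the surplus when a rival answer is close.

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:imp} contains the lower bounds, and Section~\ref{sec:shm} gives the mechanism. Section~\ref{sec:num} has a numerical example, and Section~\ref{sec:conc} lists what remains open.

\section{Literature Review}
\label{sec:lit}

Three lines of work bear on our question: the cost of queries, Sybil attacks, and collusion.

Kleinberg and Raghavan \cite{KR05} proved that fixed-payment contracts find an answer with constant probability at cost $O(\log n)$ if $b>2$, and need cost $n^{\Omega(1)}$ if $b<2$. Arcaute et al.\ \cite{Arc07} extended this to general offspring distributions. Cebrian et al.\ \cite{Ceb12} obtained cost $O(\log n)$ for all $b>1$ with split contracts. The threshold in \cite{KR05,Arc07} concerns one form of contract, whereas ours concerns all mechanisms in the model.

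Sybil attacks \cite{Dou02} have been studied in multi-level marketing \cite{Emek11} and in transaction propagation \cite{Bab12}. The closest work to ours is by Chen et al.\ \cite{Chen13}. They observed that split contracts are not Sybil-proof. For every $b>1$ they gave a mechanism that is Sybil-proof in equilibrium and explores $h$ levels at expected cost $O(h^2)$. Their attacker is a single agent who attaches all his children to one identity. As \cite{ZT23} records, they left collusion for future work. We keep their assumption that an attacker does not know where other answers lie. We allow coalitions and arbitrary attachments, and we measure the budget in the worst case, as \cite{KR05,ZT23} do.

Nath et al.\ \cite{Nath12} introduced the attack in which a chain collapses into one identity, and proved the first impossibility theorem. Zhang, Zhang and Zhao \cite{ZZZ20} showed that Sybil-proof positive path rewards can resist the collapse of pairs but not of triples. Zhang and Tang \cite{ZT23} designed geometric mechanisms that have one of the two properties, or relaxed versions of both. These papers have no prior and no costs. Our requirement is weaker than theirs in that it holds in expectation over the network. It is stronger in that a coalition may merge partially, add fake identities, and change which answer wins.

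We borrow several ideas. The cancellation in our lower bounds develops the one in \cite{Nath12,ZZZ20,ZT23}. Our fees are a strict version of the fixed-payment schedule of \cite{KR05}, and we analyze them through virtual costs in the manner of \cite{Mye81}. Paying the solver the fees that he could have collected by cloning appears in \cite{Bab12}. Rewards written as differences of prices, each set by competition from outside a subtree, appear in the diffusion auction of \cite{Li17}. The term ``$k$-resilient'' is from \cite{ADGH06}.

\section{Preliminaries and Model}
\label{sec:model}

The task owner $r$ (she) has $D$ children at depth $1$, called \emph{seeds}. Each agent (he) independently has a random number of children, drawn from a distribution on $\{0,\dots,\Delta\}$ with mean $b>1$. Each agent is also, independently, a \emph{solver} with probability $p=1/n$. We label potential agents by their line of descent, so that we can condition on the presence of a given agent. A query proceeds in three steps.

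\begin{enumerate}
\item The owner announces a mechanism with a \emph{horizon} $h\ge1$ and informs the seeds.
\item The query spreads. A truthful agent uses one identity, invites all his children, and reports an answer if he is a solver.
\item The owner selects at most one reported answer. Every real agent on the true path to its solver, including the solver, pays a delivery cost of $1$. The rewards are then paid.
\end{enumerate}

Answers are verifiable and invitations are free. Utility is reward minus cost, and agents are risk neutral.

From now on an \emph{answer} is an identity that reports an answer at reported depth at most $h$. The \emph{answer tree} is the union of the reported paths from $r$ to the answers, with the answers marked. As in \cite{Chen13}, branches without an answer send nothing back.

\begin{definition}
A \emph{reward mechanism} observes the answer tree and, possibly at random, selects at most one answer. It pays rewards to the identities on the path to that answer and to nobody else. It may distinguish the seeds, but does not otherwise depend on names.
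\end{definition}

The mechanism may depend on $n$ and on the offspring distribution. Its \emph{success probability} $S$ is the probability that it selects an answer when all agents are truthful. Its \emph{reach} is $M=Db^h$. Up to a constant factor, $M$ is the expected number of agents within the horizon.

\subsection{Properties}

\begin{definition}
A mechanism satisfies \emph{profitable opportunity} (PO) if every identity on the selected path receives at least $1$. It has \emph{budget} $\Pi\ge1$ if the total reward never exceeds $\Pi$.
\end{definition}

Under PO, a truthful agent never has negative utility.

A \emph{coalition} $K$ is a connected set of agents, not containing $r$. Its \emph{top} is its member nearest to $r$. Its \emph{ports} are the non-members whose parent is in $K$. Its \emph{information} consists of the labels of its members, their numbers of children, and which of them are solvers.

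\begin{definition}
A \emph{deviation} replaces $K$ by any finite rooted tree of identities, whose root takes the place of the top. Each port is attached to one of these identities or is not invited. Any of the identities may report the answer of any solver in $K$. The coalition collects the rewards of all these identities and pays the costs of its real members.
\end{definition}

\begin{definition}
A mechanism is \emph{$k$-resilient} if, for every coalition of at most $k$ agents and every value of its information, no deviation increases its conditional expected total utility when all other agents are truthful.
\end{definition}

For $k=1$ this is incentive compatibility together with Sybil-proofness, in equilibrium. For larger $k$ it adds collusion-proofness with side payments. A deviation is chosen once, before the ports respond.

Throughout, $C$ denotes a positive constant that depends only on $b,\Delta,k$ and may change from line to line. We need one counting fact.

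\begin{lemma}
\label{lem:count}
Let $D=1$. Fix a possibly empty coalition of at most $k$ agents and a deviation. Condition on its information and, optionally, on the presence of one further agent $w$. The expected number of non-members at reported depth $a$ is at most $Cb^a$.
\end{lemma}

\begin{proof}
Call the members, $w$, and all their ancestors other than $r$ \emph{pinned}. The claim is clear if nobody is pinned. Otherwise, condition also on the numbers of children of the pinned agents. Each reported depth holds at most two pinned non-members. The unpinned children of pinned agents start independent copies of the branching process, and at most $(k+2)\Delta$ of them have any given reported depth. The expectation is therefore at most $2+(k+2)\Delta\sum_{j=1}^{a}b^{a-j}$.
\end{proof}

In particular, let $Z$ count the solvers in the first $a$ generations of the subtree of one agent. Summing over the first element $w$ of an ordered pair of solvers gives
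\begin{equation}
\label{eq:pairs}
\E[Z(Z-1)]\le Cpb^a\,\E Z\le Cp^2b^{2a}.
\end{equation}

\section{Impossibility Theorems}
\label{sec:imp}

We first show that costs and randomization are of little use when the agents know the path. Consider a chain of $\ell$ agents whose last member is the only solver. Let $q(\ell)$ be the probability that his answer is selected, and let $y(i,\ell)\ge q(\ell)$ be the expected reward at depth $i$. If $m$ consecutive agents who know $\ell$ cannot gain by showing $t$ identities, then
\begin{equation}
\label{eq:informed}
\sum_{j=0}^{m-1}y(i+j,\ell)-mq(\ell)\;\ge\;\sum_{j=0}^{t-1}y(i+j,\ell+t-m)-mq(\ell+t-m).
\end{equation}

\begin{theorem}
\label{thm:informed}
Let $k\ge3$. Suppose that \eqref{eq:informed} holds whenever $1\le m\le k$, $t\ge1$ and $1\le i\le\ell-m+1$. Then $q(\ell)\le3k^{k-1-\ell}$, however large the rewards are. Conversely, $q(\ell)=k^{1-\ell}$ and $y(i,\ell)=\frac{k-1}{k-2}q(\ell)$ satisfy all these inequalities.
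\end{theorem}

\begin{proof}
Put $u(i,\ell)=y(i,\ell)-q(\ell)\ge0$. The case $(m,t)=(1,2)$ reads
\begin{equation}
\label{eq:split}
u(i,\ell)\ge u(i,\ell+1)+u(i+1,\ell+1)+q(\ell+1).
\end{equation}
Iterating gives $u(i,\ell)\ge V(\ell):=\sum_{j\ge1}2^{j-1}q(\ell+j)$. For $\ell\ge k-1$, the case $(m,t)=(k,k-1)$ on a chain of length $\ell+1$ gives
\[
q(\ell)\ge\sum_{i=1}^{k-1}u(i,\ell)-\sum_{i=1}^{k}u(i,\ell+1).
\]
Applying \eqref{eq:split} to each term of the first sum, we obtain
\[
q(\ell)\ge(k-1)q(\ell+1)+\sum_{i=2}^{k-1}u(i,\ell+1)\ge(k-1)q(\ell+1)+(k-2)V(\ell+1).
\]
Since $V(\ell)=q(\ell+1)+2V(\ell+1)$, it follows that $V(\ell)\le2q(\ell)$ and
\[
q(\ell)+V(\ell)\ge k\bigl(q(\ell+1)+V(\ell+1)\bigr).
\]
Starting from $q(k-1)+V(k-1)\le3$, this proves the bound for $\ell\ge k-1$. It is trivial for smaller $\ell$.

For the converse let $f=\frac{k-1}{k-2}$. The right side of \eqref{eq:informed} is proportional to $\psi(t)=k^{-t}(tf-m)$, and
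\[
k^{t+1}\bigl(\psi(t)-\psi(t+1)\bigr)=f\bigl((k-2)(t-m)+t-1\bigr).
\]
This is nonnegative for $t\ge m$ and nonpositive for $t<m\le k$. Hence $t=m$ maximizes $\psi$.
\end{proof}

Informed agents thus force the owner to lose a factor $k$ per level of a chain. On a random tree, each level multiplies the number of candidates by $b$. The next theorem shows that $b<k$ is insufficient even when the agents have only local information.

\begin{theorem}
\label{thm:below}
Let $k\ge3$ and $1<b<k$. Every $k$-resilient PO mechanism with budget $\Pi$ and reach $M$ satisfies
\begin{equation}
\label{eq:below}
S\le C\,\Pi\left(\frac{M}{n^{3/2}}+\frac Dn\right).
\end{equation}
In particular, if $D$ is fixed and $S$ is bounded away from $0$, then $\Pi M=\Omega(n^{3/2})$.

If delivery is free, with rewards on the selected path still at least $1$, the same conclusions hold for every $b>1$.
\end{theorem}

The proof uses only two deviations. One agent splits into two identities, or the last two members of a chain of $k$ agents merge. The following lemma averages their effect over a level. Informally, $Y_i$ is the expected reward paid at depth $i$, and $Q$ is the success probability.

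\begin{lemma}
\label{lem:levels}
Consider a PO mechanism with budget $\Pi$, and let the delivery cost be $c\in\{0,1\}$. For integers $1\le I<J$ put
\[
\Err=\Pi D\,\bigl(pb^J+p^2b^{2h-I}\bigr).
\]
There are numbers $Q\ge0$ and $Y_I,\dots,Y_{J-1}\ge Q$ with the following properties.
\begin{enumerate}
\item[(a)] $S\le Q+C\Err$ and $\sum_{i=I}^{J-1}Y_i\le\Pi Q$.
\item[(b)] Let $(m,t)$ be $(1,2)$ or $(k,k-1)$, and suppose that the mechanism is $m$-resilient. Then for $I\le i\le J-\max(m,t)$,
\[
b^{m-t}\Bigl(\sum_{j=0}^{t-1}Y_{i+j}-mcQ\Bigr)\le\sum_{j=0}^{m-1}Y_{i+j}-mcQ+C\Err .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $J>h$, take all the numbers to be $0$, and note that $S\le CDpb^h\le C\Err$. So assume $J\le h$.

(\textbf{Definitions}) Take an agent $u$ at depth $I$ and an integer $\ell\ge I$. Replace the subtree of $u$ by a path down to depth $\ell$ on which only the last identity reports an answer. Leave the rest of the network truthful. Consider the probability that this answer is selected, and the expected reward at depth $i$ of this path, for $I\le i\le\ell$. Sum each quantity over all agents $u$ at depth $I$ and take the expectation over the network. Call the results $q(\ell)$ and $y(i,\ell)$. Both vanish for $\ell>h$. With $N=Db^{I-1}$ we have
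\[
q(\ell)\le N,\qquad y(i,\ell)\ge q(\ell),\qquad \sum_i y(i,\ell)\le\Pi q(\ell).
\]
The expected number of solvers at depth $\ell$ in the true subtree of $u$ is $\mu_\ell=pb^{\ell-I}$. Define
\[
Q=\sum_{\ell\ge J}\mu_\ell\, q(\ell),\qquad Y_i=\sum_{\ell\ge J}\mu_\ell\, y(i,\ell).
\]
Then $Y_i\ge Q$ and $\sum_iY_i\le\Pi Q$.

For the rest of the proof, count only solvers of true depth at most $h+1$. Call a solver in the subtree of $u$ \emph{lone} if he is the only solver there and has depth at least $J$. Let $\nu$ be the expected number of solvers in that subtree who are not lone. By \eqref{eq:pairs},
\[
\nu\le C\bigl(pb^{J-I}+p^2b^{2(h-I)}\bigr),\qquad\text{so}\qquad \Pi N\nu\le C\Err .
\]
Let $\mu'_\ell$ be the probability that the subtree has a lone solver at depth $\ell$. Then $\mu'_\ell\le\mu_\ell$ and $\sum_{\ell=J}^{h+1}(\mu_\ell-\mu'_\ell)\le\nu$. Given that $u$ is present, his subtree is independent of the rest of the network.

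(\textbf{Part (a)}) A solver of depth less than $I$ exists with probability at most $CDpb^I$. A deeper solver who is not lone exists with probability at most $N\nu$. A lone solver is selected with probability $\sum_{\ell\ge J}\mu'_\ell q(\ell)\le Q$. Adding these bounds gives $S\le Q+C\Err$.

(\textbf{Part (b)}) Consider every chain of $m$ agents at depths $i,\dots,i+m-1$, each a child of the previous one. If $(m,t)=(1,2)$, let the agent insert a second identity between himself and all his children. If $(m,t)=(k,k-1)$, let the last two members act as one identity. Evaluate each deviation separately, with everyone else truthful. By resilience, the sum of the gains over all chains has nonpositive expectation. We compute this sum within the subtree of each $u$.

Neither deviation reduces a depth by more than one. So a chain gains nothing unless the subtree of its top contains a solver that we count. Each such solver accounts in this way for at most $\Delta^{k-1}$ chains, and each gain has absolute value at most $\Pi+k$. Subtrees without a lone solver therefore contribute at most $C\Pi N\nu$ in expected absolute value.

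Now suppose that the subtree of $u$ has a lone solver at depth $\ell\ge J\ge i+m$. Exactly one chain consists of his ancestors. Any other chain changes neither the answer tree nor its own utility. The chain of ancestors moves the answer from depth $\ell$ to depth $\ell+t-m$. These subtrees thus contribute $\sum_{\ell\ge J}\mu'_\ell\gamma(\ell)$ in expectation, where
\[
\gamma(\ell)=\sum_{j=0}^{t-1}y(i+j,\ell+t-m)-mc\,q(\ell+t-m)-\sum_{j=0}^{m-1}y(i+j,\ell)+mc\,q(\ell).
\]
We have $|\gamma(\ell)|\le(\Pi+k)N$, and $\gamma(\ell)=0$ for $\ell>h+1$. Replacing $\mu'_\ell$ by $\mu_\ell$ therefore yields
\[
\sum_{\ell\ge J}\mu_\ell\gamma(\ell)\le C\Err.
\]
Finally, $\mu_\ell=b^{m-t}\mu_{\ell+t-m}$. Shift the summation index in the first two terms of $\gamma$. This creates one boundary term, of size at most $C\mu_J\Pi N\le C\Err$, and gives (b).
\end{proof}

For $c=1$ write $U_i=Y_i-Q\ge0$. The two cases of Lemma~\ref{lem:levels}(b) become
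\begin{align}
Q+U_{i+1}&\le(b-1)U_i+C\Err, \label{eq:S}\\
(b-1)(U_i+\dots+U_{i+k-2})&\le bQ+U_{i+k-1}+C\Err. \label{eq:M}
\end{align}
Put $\beta_R=\sum_{j=1}^R(b-1)^{-j}$. Applying \eqref{eq:S} $R$ times and using $U_{i+R}\ge0$ gives
\begin{equation}
\label{eq:margin}
U_i\ge\beta_R\,(Q-C\Err)\qquad\text{for } I\le i\le J-R-1,
\end{equation}
where $C$ does not depend on $R$.

\begin{proof}[Proof of Theorem~\ref{thm:below}]
As $R$ grows, $\beta_R$ tends to $1/(b-2)$ if $b>2$ and to infinity otherwise. Since $b<k$, we can fix $R=R(b,k)$ with $(k-2)\beta_R>1$. Take
\[
I=\max\bigl\{1,\;h-\lfloor\tfrac12\log_bn\rfloor\bigr\},\qquad J=I+R+k.
\]
Then $b^{h-I}\le\sqrt n$ and $b^J\le C(1+b^h/\sqrt n)$. Hence $\Err$ is bounded by the right side of \eqref{eq:below}. By Lemma~\ref{lem:levels}(a), it suffices to prove $Q\le C\Err$.

Add \eqref{eq:M} at $i=I$ to \eqref{eq:S} at $i=I+k-2$. The terms $U_{I+k-2}$ and $U_{I+k-1}$ cancel, and division by $b-1$ leaves
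\[
U_I+\dots+U_{I+k-3}\le Q+C\Err .
\]
By \eqref{eq:margin}, the left side is at least $(k-2)\beta_R(Q-C\Err)$. Since $(k-2)\beta_R>1$, we conclude that $Q\le C\Err$.

If $c=0$, take the same $I$ and $J=I+k$. Lemma~\ref{lem:levels}(b) gives
\[
(b-1)(Y_I+\dots+Y_{I+k-2})\le Y_{I+k-1}+C\Err\le(b-1)Y_{I+k-2}+C\Err .
\]
As $k\ge3$, this implies $Q\le Y_I\le C\Err$ for every $b>1$.

Finally, let $D$ be fixed and let $S$ be bounded away from $0$. The trivial bound $S\le CM/n$ gives $M=\Omega(n)$. The term $D/n$ in \eqref{eq:below} is then $O(M/n^{3/2})$, and so $\Pi M=\Omega(n^{3/2})$.
\end{proof}

The same lemma bounds the budget needed against single agents.

\begin{theorem}
\label{thm:budget}
Let $b>2$ and fix $D$. Consider $1$-resilient PO mechanisms whose reach is at most $n^{1+o(1)}$ and whose success probability is bounded away from $0$ as $n\to\infty$. Their budgets satisfy
\[
\Pi\ge\Bigl(\frac{b-1}{b-2}-o(1)\Bigr)\log_bn .
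\]
\end{theorem}

\begin{proof}
We may restrict attention to those $n$ for which $\Pi\le\frac{b-1}{b-2}\log_bn$. Fix $\varepsilon\in(0,\frac12)$ and an integer $R\ge1$. Take $I=\lceil\varepsilon\log_bn\rceil$ and $J=\lfloor(1-\varepsilon)\log_bn\rfloor$. Then $\Err\le n^{-\varepsilon+o(1)}$, so $Q$ is bounded away from $0$ by Lemma~\ref{lem:levels}(a). That part of the lemma and \eqref{eq:margin} give
\[
\Pi\ge\frac1Q\sum_{i=I}^{J-R-1}(Q+U_i)\ge(J-I-R)\bigl(1+\beta_R-o(1)\bigr).
\]
The lower limit of $\Pi/\log_bn$ is therefore at least $(1-2\varepsilon)(1+\beta_R)$. Let $\varepsilon\to0$ and $R\to\infty$.
\end{proof}

\section{Secret Horizon Mechanism}
\label{sec:shm}

In this section $b>k\ge3$. We first treat a single seed. Since $\frac{k-2}{b-2}<1$, every sufficiently small $\eta>0$ satisfies
\begin{equation}
\label{eq:eta}
(k-2)(f^*-1)\le1-2\eta,\qquad\text{where } f^*=(1+\eta)\frac{b-1}{b-2}.
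\end{equation}
Fix such an $\eta$, and note that $f^*\le2$. Let $\alpha_s=1+b+\dots+b^s$, with $\alpha_{-1}=0$. Define the \emph{fees} and their partial sums by
\[
f_0=1+\eta,\qquad f_{s+1}=1+\eta+\frac{\alpha_{s-1}}{b^s}f_s,\qquad G(s)=f_0+\dots+f_s .
\]
We have $\alpha_{s-1}/b^s\le\frac1{b-1}$ and $f^*=1+\eta+\frac{f^*}{b-1}$. By induction, $1+\eta\le f_s\le f^*$ for all $s$.

Let $\delta\in(0,1)$ be a sufficiently small constant, depending only on $b,\Delta,k,\eta$. For $n\ge b/\delta$ set $h=\lfloor\log_b(\delta n)\rfloor$. Then $\delta/b<pb^h\le\delta$.

\begin{mechanism}[Secret Horizon Mechanism, SHM]
The owner announces the horizon $h$. After receiving the answer tree, she proceeds as follows.
\begin{enumerate}
\item She independently draws $H\in\{0,\dots,h\}$, with $\Pr[H=a]=2^{a-h-1}$ for $1\le a\le h$ and $\Pr[H=0]=2^{-h}$.
\item If no answer has depth at most $H$, she stops. Otherwise she selects an answer of least depth $\ell$, uniformly at random. Let $v_1,\dots,v_\ell$ be its path.
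\item She calls $v_j$ \emph{contested} if some answer of depth at most $j+k-1$ lies outside the subtree of $v_j$. She sets $P_{\ell+1}=0$ and
\[
P_j=\begin{cases}\ell-j+1&\text{if $v_j$ is contested,}\\ G(H-j)&\text{otherwise.}\end{cases}
\]
\item She pays $P_j-P_{j+1}$ to $v_j$.
\end{enumerate}
\end{mechanism}

The price $P_j$ is the total paid to $v_j,\dots,v_\ell$. When there is only one answer, each relay receives a fee and the solver receives the unspent fees. The secret horizon makes it strictly costly for a coalition that holds an answer to misstate its depth. The rule for contested identities lets such a coalition keep the whole surplus when an answer below one of its ports wins. It therefore has no reason to shut that port out.

\begin{theorem}
\label{thm:shm}
Let $b>k\ge3$ and $D=1$, and let $\eta>0$ satisfy \eqref{eq:eta}. There is $\delta=\delta(b,\Delta,k,\eta)>0$ such that, for all $n\ge b/\delta$, SHM is PO and $k$-resilient. It has budget $(1+\eta)\frac{b-1}{b-2}\log_bn$, reach at most $n$, and success probability at least $\sigma=\delta/(4b^2)$.
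\end{theorem}

We begin with the properties that do not involve deviations.

\begin{lemma}
\label{lem:basic}
SHM is PO and has the budget, reach and success probability stated in Theorem~\ref{thm:shm}. Moreover, $P_j\le f^*(h-j+1)$ for $1\le j\le\ell$.
\end{lemma}

\begin{proof}
(\textbf{PO}) If $v_j$ is contested, so is $v_{j+1}$. The contested identities thus form a final segment of the path, and each receives exactly $1$. The last uncontested identity $v_j$ receives $G(H-j)-(\ell-j)$, which is at least $1+\eta$ because $H\ge\ell$. Every earlier $v_j$ receives $f_{H-j}\ge1+\eta$.

(\textbf{Budget and reach}) In both cases of its definition, $P_j\le G(H-j)\le f^*(h-j+1)$. The total reward is $P_1\le f^*h\le f^*\log_bn$. The reach is $b^h\le\delta n$.

(\textbf{Success}) Let $Z$ count the solvers of depth at most $h$. Then $\E Z\ge pb^{h-1}\ge\delta/b^2$. By \eqref{eq:pairs}, for small $\delta$,
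\[
\Pr[Z\ge1]\ge\E Z-\E[Z(Z-1)]\ge(1-C\delta)\,\E Z\ge\frac{\delta}{2b^2}.
\]
Independently, $H=h$ with probability $\frac12$.
\end{proof}

Next we record what the fees achieve. For integers $s$ and $m$, and for $t\in\{1,2,\dots\}\cup\{\infty\}$, let
\[
\Phi_s(t,m)=\begin{cases}\alpha_{s-t}\bigl(G(s)-G(s-t)-m\bigr)&\text{if } t\le s,\\ 0&\text{if } t>s.\end{cases}
\]
Suppose that the top of a coalition is $s$ levels above $H$, and that it shows $t$ identities for the $m$ real members above some port. If answers did not compete, it would earn $p\,\Phi_s(t,m)$ from that port.

\begin{lemma}
\label{lem:fees}
Let $1\le m\le k$.
\begin{enumerate}
\item[(a)] $\Phi_s(t,m)\le\Phi_s(m,m)$ for all $s$ and $t$. If $t\ne m$ and $\min(t,m)\le s$, the difference is at least $\eta b^{s-k}$.
\item[(b)] $G(s)-m\ge\eta$ if $s\ge m-1$, and $G(s)-m\le-\eta$ if $0\le s\le m-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
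(a) With $G(-1)=0$, the recurrence for the fees gives, for $d\ge0$,
\[
\alpha_dG(d)-\alpha_{d-1}G(d-1)=b^dG(d)+\alpha_{d-1}f_d=b^d\bigl(G(d+1)-1-\eta\bigr).
\]
Summing over $d$, we obtain
\[
\Phi_s(t,m)=\sum_{d=0}^{s-t}b^d\bigl[\,G(s)-G(d+1)-m+1+\eta\,\bigr],
\]
where the sum is empty if $t>s$. The difference $G(s)-G(d+1)$ is a sum of $s-d-1$ fees. If $d\le s-m$, there are at least $m-1$ of them, and the bracket is at least $\eta$. If $s-m<d\le s-1$, there are at most $m-2$ of them, and by \eqref{eq:eta} the bracket is at most
\[
(m-2)(f^*-1)-1+\eta\le-\eta .
\]
So $t=m$ includes exactly the positive terms. If $t\ne m$ and $\min(t,m)\le s$, the term $d=s-\min(t,m)\ge s-k$ is wrongly included or wrongly omitted.

(b) If $s\ge m-1$, then $G(s)\ge m(1+\eta)$. If $0\le s\le m-2$, then $G(s)\le1+\eta+(m-2)f^*\le m-\eta$ by \eqref{eq:eta}.
\end{proof}

Now fix a coalition $K$ of at most $k$ agents, its information, and a deviation. Let its top have depth $i$. If $i>h$, its utility is always $0$, so assume $i\le h$. Call an answer \emph{inside} if it lies in the subtree of the coalition's top identity. The next three lemmas cover all cases. Each requires $\delta$ to be below a constant that depends only on $b,\Delta,k,\eta$.

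\begin{lemma}
\label{lem:relay}
Suppose that $K$ has no solver of true depth at most $h$, and that none of its identities is an answer after the deviation. Then the deviation is not profitable.
\end{lemma}

\begin{proof}
For a port $z$, let $m_z\le k$ be the number of members on the true path to $z$. Let $t_z$ be the number of the coalition's identities on the reported path to $z$, with $t_z=\infty$ if $z$ is not invited. The reported depth of $z$ is $i+t_z$. If an answer in the subtree of $z$ is selected, the coalition's utility is
\begin{equation}
\label{eq:port}
P_i-P_{i+t_z}-m_z .
\end{equation}
If no inside answer is selected, its utility is $0$.

(\textbf{No relevant depth changes}) Suppose that every port has $t_z=m_z$ or $\min(t_z,m_z)>h-i$. Then the same agents are answers, at the same depths, as under truthful play. The selected answer has the same distribution. Whether the top or a port is contested depends only on its own depth and on the depths of the answers outside its subtree. So \eqref{eq:port} is unchanged, and the gain is $0$.

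(\textbf{Some relevant depth changes}) Suppose instead that some port has $t_z\ne m_z$ and $\min(t_z,m_z)\le h-i$. For an inside answer $w$, write $t_w$ and $m_w$ for the values at its port. Let $X$ be the coalition's utility. Let $\dep$ denote reported depth, and put
\[
\widetilde X=\sum_{w\text{ inside},\ \dep(w)\le H}\bigl(G(H-i)-G(H-i-t_w)-m_w\bigr).
\]
The subtrees of the ports are unconditioned branching processes, so
\[
\E\widetilde X=p\sum_z\E\,\Phi_{H-i}(t_z,m_z).
\]
By Lemma~\ref{lem:fees}(a) and $\Pr[H=h]=\frac12$, the deviation lowers $\E\widetilde X$ by at least $\frac12\eta\,pb^{h-i-k}$.

We claim that
\begin{equation}
\label{eq:error}
|X-\widetilde X|\le C\sum_{(w,w')}\bigl(t_w+h-\dep(w')\bigr),
\end{equation}
where the sum is over ordered pairs of distinct answers with $w$ inside. If there is no inside answer, or only one answer in total, then $X=\widetilde X$. Otherwise every inside answer $w$ occurs in some pair. Its term in $\widetilde X$ has absolute value at most $f^*t_w+k\le Ct_w$, so $|\widetilde X|$ obeys the bound. To bound $|X|$, suppose that an inside answer $w$ is selected. If its port is uncontested, then $X$ equals the term of $w$ in $\widetilde X$. If its port is contested, some answer $w'\ne w$ has $\dep(w')\le i+t_w+k-1$. Lemma~\ref{lem:basic} then gives
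\[
|X|\le f^*(h-i+1)+k\le f^*\bigl(t_w+k+h-\dep(w')\bigr)+k .
\]
This proves \eqref{eq:error}.

Given that a particular agent $w$ is an inside answer, Lemma~\ref{lem:count} bounds the expected sum over $w'$ in \eqref{eq:error} by
\[
\sum_{a=1}^hCpb^a(t_w+h-a)\le C\delta\,t_w .
\]
An invited port $z$ has at most $Cpb^{h-i-t_z}$ answers in its subtree in expectation. There are at most $k\Delta$ ports, and $tb^{-t}$ is bounded. Hence
\[
\E|X-\widetilde X|\le C\delta\,pb^{h-i}.
\]
The same estimate holds for truthful play. The expected gain is therefore at most $pb^{h-i}\bigl(C\delta-\frac12\eta b^{-k}\bigr)$, which is negative for small $\delta$.
\end{proof}

\begin{lemma}
\label{lem:beyond}
Suppose that $K$ has no solver of true depth at most $h$, but one of its identities is an answer after the deviation. Then the deviation is not profitable.
\end{lemma}

\begin{proof}
Every solver in $K$ has true depth at least $h+1$. The number $m$ of members on his true path thus satisfies $h-i+2\le m\le k$.

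By Lemma~\ref{lem:count}, with probability at least $1-C\delta$ no non-member is an answer. On this event, any selected answer belongs to the coalition and gives it utility $G(H-i)-m$ for some such $m$. This is at most $-\eta$ by Lemma~\ref{lem:fees}(b). An answer is selected whenever $H=h$.

Outside this event, the utility is at most $f^*(h-i+1)\le kf^*$. The expected utility is therefore at most $-\frac12\eta(1-C\delta)+C\delta kf^*$, which is negative for small $\delta$. Truthful utility is nonnegative by PO.
\end{proof}

\begin{lemma}
\label{lem:solver}
Suppose that $K$ has a solver of true depth at most $h$. Then the deviation is not profitable.
\end{lemma}

\begin{proof}
We prove this even after conditioning on the whole true subtree of the top. Let $a$ be the least true depth of a solver in that subtree, and let $m=a-i+1$. The coalition's own solver shows that $a\le\min(h,i+k-1)$, so $m\le k$.

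Let $F$ be the event that some solver outside the subtree has depth at most $\min(h,i+k-1)$. It is independent of the subtree and of $H$, and it is not affected by the deviation. When an inside answer is selected, the top is contested exactly when $F$ occurs. By Lemma~\ref{lem:count},
\[
\Pr[F]\le Cpb^{i+k-1}\le C\delta\,b^{i-h}.
\]

(\textbf{A bound for every deviation}) If an inside answer is selected, the identities in the subtree receive $P_i$ in total. At least $m$ real agents of the subtree pay the delivery cost. The non-members have nonnegative utility by PO. Hence
\begin{equation}
\label{eq:surplus}
\text{the coalition's utility is at most } P_i-m .
\end{equation}

(\textbf{Truthful play outside $F$}) Every outside answer is deeper than $a$. If $H<a$, nothing is selected. If $H\ge a$, an inside answer of depth $a$ is selected. Should its path leave $K$ through a port, the coalition's own solver makes that port contested. Every non-member on the path from that port downward then receives exactly his cost. So the coalition's utility is $G(H-i)-m$ if $H\ge a$, and $0$ otherwise.

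By Lemma~\ref{lem:fees}(b), $G(H-i)-m$ is at least $\eta$ for $H\ge a$ and at most $-\eta$ for $i\le H<a$. Together with \eqref{eq:surplus}, this shows that outside $F$ the deviation does not gain for any value of $H$.

Let $a'\ge i$ be the least depth of an inside answer after the deviation, with $a'=\infty$ if there is none.

(\textbf{Case $a'=a$}) If $F$ occurs and an inside answer is selected, then $P_i=a-i+1=m$. By \eqref{eq:surplus}, the deviation yields at most $0$ on $F$. Truthful play yields at least $0$. So there is no gain on $F$ either.

(\textbf{Case $a'\ne a$}) Suppose first that $F$ does not occur. If $a'<a$ and $H=a-1$, an inside answer is selected, and the coalition gets at most $-\eta$ instead of $0$. If $a'>a$ and $H=a$, it gets $0$ instead of at least $\eta$. In both cases the relevant value of $H$ lies in $[i,h]$ and has probability at least $2^{i-h-1}$.

On $F$ the gain is at most $f^*(h-i+1)$. Writing $s=h-i$, we find that the expected gain is at most
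\[
C\delta(s+1)b^{-s}-(1-C\delta)\,\eta\,2^{-s-1}.
\]
Since $b>2$, the sequence $(s+1)(2/b)^s$ is bounded. For small $\delta$, the expression is therefore negative for all $s\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shm}]
Choose $\delta$ small enough for Lemmas~\ref{lem:basic}, \ref{lem:relay}, \ref{lem:beyond} and \ref{lem:solver}. The last three give $k$-resilience, and the first gives the remaining claims.
\end{proof}

A constant number of seeds raises the success probability to any fixed level below $1$, with no increase in the budget.

\begin{corollary}
Let $b>k\ge3$, and let $\eta,\delta,\sigma$ be as in Theorem~\ref{thm:shm}. For every $D$ and every $n\ge b/\delta$, there is a $k$-resilient PO mechanism with budget $(1+\eta)\frac{b-1}{b-2}\log_bn$, reach at most $Dn$, and success probability at least $1-(1-\sigma)^D$.
\end{corollary}

\begin{proof}
Order the seeds and run SHM independently on each of their subtrees. Carry out only the first run that selects an answer. A coalition lies in the subtree of one seed. Its utility is its utility in that run, multiplied by the indicator that all earlier runs fail. This indicator is independent of the coalition's run and of its information. So resilience is preserved, and the other claims are immediate.
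\end{proof}

\section{Numerical Illustration}
\label{sec:num}

Take $b=4$, $k=3$ and $\eta=0.1$. Then $f^*=1.65$ and \eqref{eq:eta} holds. The fees begin $1.1,\ 1.1,\ 1.375$ and converge to $f^*$. As $s\to\infty$, the normalized payoff $\Phi_s(t,m)/\alpha_{s-m}$ tends to $b^{m-t}(tf^*-m)$. The table lists these limits.

\begin{center}
\begin{tabular}{c|ccc}
Real relays $m$ & Hide one ($t=m-1$) & Truthful ($t=m$) & Add one ($t=m+1$)\\ \hline
1 & -- & $0.65$ & $0.575$\\
2 & $-1.4$ & $1.3$ & $0.7375$\\
3 & $1.2$ & $1.95$ & $0.9$\\
4 & $3.8$ & $2.6$ & $1.0625$
\end{tabular}
\end{center}

The fee is just high enough to keep one relay from splitting. Two or three relays lose by hiding a member, whose cost they must still pay. Four relays together earn enough per answer that reaching one more level is worth a lost fee.

\section{Conclusion}
\label{sec:conc}

We studied queries on random trees with bounded offspring numbers and unit delivery costs, where the owner observes the answer tree. Against locally informed connected coalitions of at most $k\ge3$ agents, the critical branching factor is $k$. Above it, Sybil attacks and collusion can both be prevented exactly, with $O(n)$ queries and a logarithmic budget whose leading constant is arbitrarily close to optimal. Below it, constant success probability from a fixed number of seeds requires the budget times the reach to be $\Omega(n^{3/2})$. Delivery costs are essential to the positive result, since without them this lower bound holds for every $b>1$.

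Several questions remain. We do not settle the case $b=k$, and we do not claim that the exponent $3/2$ is tight. The budget in our lower bounds is a worst-case one, so the threshold for expected cost may differ. Our mechanism is not claimed to resist disconnected coalitions, or coalitions that revise their reports after hearing from their ports. Finally, our rule for contested identities repays a known common cost. Costs that differ between agents, a direction raised in \cite{ZT23}, would require a different rule.

\end{document}
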